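# The Objective Penalty Path of a Gaussian Chebyshev Problem Has on Average Fewer Pieces than Observations

Claude

*Autonomous unpublished manuscript*

**Abstract** In an objective penalty method for a minimax problem, only the components lying above the current level enter the gradient. It has been observed that this violated set tends to shrink as the level rises to the optimal value. In this paper, we count how often a component moves the other way. For unconstrained linear Chebyshev approximation with $m$ independent standard Gaussian observations and $n<m$ unknowns, the expected number of entries into the violated set between the least squares fit and the minimax fit is less than $n/2$, however large $m$ is. The constant $1/2$ cannot be improved. As a consequence, this path has fewer than $m$ linear pieces on average, while it has at least $m-n$ almost surely. In contrast, when $n+1$ divides $m$, there are data for which it has at least $(m/(n+1))^{n+1}$ pieces, and this exponent is optimal.

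**Keywords** Minimax problem · Objective penalty function · Chebyshev approximation · Solution path · Average-case analysis

## 1 Introduction

This paper concerns the linear minimax problem

$$\min_{x\in\mathbb R^n}\ \max_{i\in I} f_i(x), \tag{P1}$$

where $I$ is finite, the components $f_i$ are affine, and the optimal value $t^*$ is finite. The main example is the Chebyshev problem

$$\min_{x\in\mathbb R^n}\ \max_{1\le i\le m}|a_i^Tx+b_i|, \tag{PC}$$

in which each *observation* $(a_i,b_i)$ gives the two components $\pm(a_i^Tx+b_i)$.

Write $u^\pm=\max\{\pm u,0\}$. For (P1), the objective penalty function of Li, Wu and Long [1] is

$$E(x,t;M,\rho)=\tfrac12[(t-M)^+]^2+\rho\,\Phi(x,t),\qquad \Phi(x,t)=\tfrac12\sum_{i\in I}[(f_i(x)-t)^+]^2. \tag{1.1}$$

We minimize it over $\mathbb R^{n+1}$, omitting the auxiliary box of [1]. As $M$ increases to $t^*$, the minimizers $(x,t)$ trace a path along which the level $t$ also increases to $t^*$. The gradient of $E$ at such a minimizer involves only the *violated set*

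$$S(t)=\{i\in I: f_i(x)>t\}.$$

In discussing their experiments, Li, Wu and Long [1, Sect. 3, item (I)] point out that not all component gradients are needed, and that the relevant components generally become fewer as $M$ approaches $t^*$. (They state this with the threshold $M$. We use $t$, which is the threshold that occurs in the gradient.) This raises a question: *as the level rises, how many times does a component enter the violated set instead of leaving it?*

The related literature falls into three groups. The first studies the method and its path. Objective penalties go back to Morrison [2] and were applied to minimax problems by Dutta and Vidyasagar [3]. Pınar and Elhedhli [4] studied the same piecewise linear path for (PC) under a different parametrization. They obtained a finite algorithm and reported promising performance on random problems.

The second group studies the worst case for other paths. Experiments suggested that regularization paths have linearly many pieces [5, 6]. However, there are exponential examples for the support vector machine [7] and the Lasso [8]. For parametric linear programs with $m$ constraints in a fixed dimension $d$, the worst case has order $m^{\lfloor d/2\rfloor}$ [9].

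The third group is probabilistic. Borgwardt [10] analyzed the shadow vertex path for rotationally symmetric data. Li and Singer [11] proved a polynomial smoothed bound for the Lasso path, and Sharma [12, Theorem 5.9] recently gave a polynomial smoothed bound in expectation. These results concern other paths and bound the total number of pieces. We know of no earlier bound on the number of entries that is independent of the number of observations.

For (PC), let $N$ be the number of different violated sets for $0<t<t^*$. Let $R$ be the total number of entries as $t$ increases through this interval. Our main result, Theorem 2.2, states that for independent standard Gaussian observations and all $m>n\ge1$,

$$\mathbb ER<\frac n2,\qquad m-n\le \mathbb EN<m .$$

Moreover, $\lim_{m\to\infty}\mathbb ER\ge n/2-1.3\sqrt n$.

The proof starts from a counting integral of Kac–Rice type (see [13], and [10, 14] for related uses). We do not evaluate this integral. The signed number of crossings between two consecutive sizes of $S(t)$ is exactly one, which fixes its normalization. A correlation inequality then shows that the limit $m\to\infty$ bounds every finite $m$, and this limit is expressed through chi-square variables.

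Section 2 proves these results. Section 3 gives examples with at least $(m/(n+1))^{n+1}$ violated sets, so some assumption on the data is necessary. Section 4 concludes.

## 2 Violated Sets Along the Penalty Path

We begin with standard facts about quadratic penalties (compare [4]). Throughout, $|\cdot|$ denotes the Euclidean or Frobenius norm, or the size of a set. The vector of ones is $\mathbf 1$.

**Proposition 2.1** *For problem (P1), let $v(t)=\inf_x\Phi(x,t)$.*

- (i) *The infimum is attained, and $y(t)=((f_i(x)-t)^+)_{i\in I}$ is the same for all minimizers $x$. The map $y$ is continuous and vanishes exactly for $t\ge t^*$. The function $v$ is convex, and $v'=-\mathbf 1^Ty$ is Lipschitz with constant $|I|$.*
- (ii) *Let $S(t)$ be the support of $y(t)$. If $t_1<t_2$ and $S(t_1)=S(t_2)$, then $S$ is constant and $y$ is affine on $[t_1,t_2]$.*
- (iii) *For $\rho>0$ and $M<t^*$, a point $(x,t)$ minimizes $E$ if and only if $x$ minimizes $\Phi(\cdot,t)$ and $M=t+\rho v'(t)$. The map $t\mapsto t+\rho v'(t)$ is an increasing bijection of $(-\infty,t^*)$ onto itself.*

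*Proof*

(i) Write $(f_i(x))_{i\in I}=Ax+b$. Then $2v(t)$ is the squared distance from $b-t\mathbf 1$ to the polyhedral cone $\operatorname{range}A-\mathbb R^I_+$. The vector $y(t)$ is the projection of $b-t\mathbf 1$ onto the polar cone $\{y\ge0:A^Ty=0\}$. The claims follow from the formula for the gradient of a squared distance and the nonexpansiveness of projections.

(ii) A convex combination of minimizers at $t_1$ and $t_2$ has the same violated set at the corresponding level. It also satisfies the optimality condition $A^Ty=0$.

(iii) The convex function $\frac12[(t-M)^+]^2+\rho v(t)$ has a negative derivative for $t\le M$. Hence, its minimizer solves $t-M+\rho v'(t)=0$. The map $t+\rho v'(t)$ is continuous, strictly increasing and at most $t$, and it fixes $t^*$. □

Thus, the sequence of violated sets does not depend on $\rho$. Each set occupies one interval of levels, which we call a *piece* of the path.

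In the rest of this section, we consider (PC) with $m>n\ge1$ and independent standard Gaussian vectors $(a_i,b_i)\in\mathbb R^{n+1}$. The letter $G$ denotes a standard normal variable, and $\phi$ its density.

### 2.1 Departures and Entries

Let $n<k<m$. Choose one component, labeled $0$, and a set of $k$ further components, labeled $1,\dots,k$, all from different observations. Absorb their signs into $(a_j,b_j)$. This choice is called a *$k$-crossing* if there are $x$ and $t>0$ such that

$$a_0^Tx+b_0=t,\qquad y_j:=a_j^Tx+b_j-t>0\quad(1\le j\le k),\qquad \sum_{j=1}^ky_ja_j=0, \tag{2.1}$$

and every other observation $(a,b)$ satisfies $|a^Tx+b|<t$. Put

$$J=\det\sum_{j=1}^k a_j(a_j-a_0)^T .$$

Up to sign, $J$ is the determinant of the $n+1$ linear equations for $(x,t)$ in (2.1). Let $D_k$ and $R_k$ be the numbers of $k$-crossings with $J>0$ and $J<0$, respectively.

**Lemma 2.1** *The following statements hold almost surely.*

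- (i) *We have $t^*>0$ and $|S(t)|\ge n+1$ on $(0,t^*)$. Moreover, $|S(t)|=m$ near $0$ and $|S(t)|=n+1$ near $t^*$.*
- (ii) *On $(0,t^*)$, the set $S(t)$ changes exactly at the levels of the crossings, by one component at a time. As $t$ increases, component $0$ leaves if $J>0$ and enters if $J<0$.*
- (iii) *We have $D_k-R_k=1$ for $n<k<m$, $R=\sum_kR_k$, and $N=m-n+2R$.*

*Proof* Each of the following properties says that certain nonzero polynomials in the data do not vanish, so it holds almost surely:

- any $n$ of the $a_i$ are linearly independent;
- all the determinants $J$ are nonzero;
- all least squares residuals are nonzero;
- no $n+2$ equations $\pm(a_i^Tx+b_i)=t$ with different $i$ have a common solution $(x,t)$.

(i) At $t=0$, minimizing $\Phi$ is the least squares problem. Hence, $t^*>0$ and $|S(t)|=m$ for small $t>0$. For $0<t<t^*$, the nonzero vector $y(t)$ gives a linear dependence among the $a_i$, so $|S(t)|\ge n+1$. It follows that the minimizer $x(t)$ is determined by $y(t)$ and is continuous.

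Near $t^*$, the set $S(t)$ is a constant set $S$, and $y(t)\to0$. The range of an affine map is closed, so the equations $f_i(x)=t$, $i\in S$, are solvable. Hence, $|S|=n+1$.

(ii) If $S$ is not constant near $t$, then some component $0$ equals $t$ at $x(t)$. So (2.1) holds with $\{1,\dots,k\}=S(t)$. As $J\ne0$, the point $(x,t)$ is a function of these $k+1$ observations. By independence, almost surely no other observation has $|a^Tx+b|=t$. We thus have a crossing.

Conversely, take a crossing at $(x,t)$. Let $T$ be either $\{1,\dots,k\}$ or $\{0,\dots,k\}$, and put $H_T=\sum_{j\in T}a_ja_j^T$. Let $x_T(t')$ solve $\sum_{j\in T}(a_j^Tx+b_j-t')a_j=0$. Then $x_T(t)=x$. By the matrix determinant lemma,

$$\frac{d}{dt'}\big(a_0^Tx_T(t')+b_0-t'\big)=a_0^TH_T^{-1}\sum_{j\in T}a_j-1=-\frac{J}{\det H_T}.$$

The sign is the same for both choices of $T$. On the side of $t$ where the residual of component $0$ is negative, the first choice satisfies the optimality condition near $t$. On the other side, the second choice does. This proves (ii).

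(iii) The size $|S(t)|$ moves from $m$ to $n+1$ in unit steps, so $D_k-R_k=1$. By Proposition 2.1(ii), no set recurs. Thus, $N=1+\sum_k(D_k+R_k)=m-n+2R$. □

### 2.2 The Expected Number of Entries at a Given Size

Fix $k>n$, and take the following independent random objects:

- a uniform point $\lambda$ of the unit simplex in $\mathbb R^k$;
- standard Gaussian vectors $z,z_0,\zeta\in\mathbb R^n$;
- a sum $K$ of $k-2$ matrices $ww^T$, with independent standard Gaussian $w\in\mathbb R^n$.

Define

$$p=|\lambda|^2,\qquad \beta=\sqrt{k-1/p},\qquad \gamma=\sqrt{kp-1},\qquad \mathcal J=\det\big(K+(z+\gamma\zeta)(z-\beta z_0)^T\big).$$

For $h>0$, put $\sigma=(1+p|\zeta|^2/h^2)^{1/2}$ and

$$W_h=\sigma^{-n-1}\int_0^\infty \ell^{\,k-n-1}\exp\Big\{-\sigma^2\Big(\ell+\frac{p\ell^2}{2h^2}\Big)\Big\}\,d\ell . \tag{2.2}$$

**Lemma 2.2** *For $n<k<m$, there is a constant $c=c(m,n,k)>0$ such that*

$$\mathbb ED_k=\int_0^\infty w_m(h)\,\mathbb E[W_h\mathcal J^+]\,dh,\qquad \mathbb ER_k=\int_0^\infty w_m(h)\,\mathbb E[W_h\mathcal J^-]\,dh,$$

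*where $w_m(h)=c\,h^{-k}e^{-(k+1)h^2/2}\,\mathbb P(|G|<h)^{m-k-1}$.*

*Proof* By symmetry, it suffices to find the probability that one fixed choice of components is a crossing with a given sign of $J$. We drop factors that depend only on $m,n,k$.

*Step 1: elimination of the offsets.* Let $A$ be the matrix with rows $a_1^T,\dots,a_k^T$. For fixed $a_0$ and $A$, the equations in (2.1) define a linear bijection from $(x,t,y)\in\mathbb R^{n+1}\times\ker A^T$ to $(b_0,\dots,b_k)$, namely

$$b_0=t-a_0^Tx,\qquad b_j-b_0=y_j-(a_j-a_0)^Tx .$$

Split $\mathbb R^k$ into $\ker A^T$ and $\operatorname{range}A$, and use the orthonormal coordinates $(A^TA)^{-1/2}A^T$ on the latter. This shows that the Jacobian is $|J|\det(A^TA)^{-1/2}$.

The map $(A,y)\mapsto A^Ty$ has Jacobian $\det(A^TA)^{1/2}$ with respect to $y$, and $|y|^n$ with respect to $A$. By the coarea formula, on the set where $A^Ty=0$, $y\neq0$ and $\operatorname{rank}A=n$,

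$$\det(A^TA)^{-1/2}\,d'y\,dA=|y|^{-n}\,d'A\,dy .$$

Here $d'y$ is Lebesgue measure on $\ker A^T$, and $d'A$ is Lebesgue measure on the matrices with columns in $y^\perp$.

Put $\sigma=(1+|x|^2)^{1/2}$ and $y_0=0$. Each remaining observation satisfies its condition with probability $\mathbb P(|G|<t/\sigma)$. So we must integrate

$$J^\pm\,|y|^{-n}\,\mathbb P(|G|<t/\sigma)^{m-k-1}e^{-U/2}\;da_0\,d'A\,dx\,dt\,dy$$

over $t>0$ and $y>0$, where $U=\sum_{j=0}^k\big[|a_j|^2+(t+y_j-a_j^Tx)^2\big]$.

*Step 2: rescaling.* Let $Q=(\mathrm{Id}+xx^T)^{1/2}$, so that $Qx=\sigma x$ and $\det Q=\sigma$. Substitute $t=\sigma h$, $y_j=\sigma r_j$, $c_j=Qa_j$ and $C=AQ$, and write $r=(r_1,\dots,r_k)$. Then

$$J=\sigma^{-2}J_c,\qquad J_c=\det(C^TC-C^T\mathbf 1c_0^T).$$

Also, $dt\,dy=\sigma^{k+1}dh\,dr$ and $da_0\,d'A=\sigma^{-k}dc_0\,d'C$. The measure becomes

$$J_c^\pm\,\sigma^{-n-1}|r|^{-n}\,\mathbb P(|G|<h)^{m-k-1}e^{-U/2}\;dc_0\,d'C\,dx\,dh\,dr,$$

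with $U=\sum_{j=0}^k\big[|c_j-(h+r_j)x|^2+(h+r_j)^2\big]$.

Write $r=L\lambda$, with $\lambda$ in the unit simplex, and put $p=|\lambda|^2$. Let $g$ be the projection of $\mathbf 1$ onto $r^\perp$, so that $|g|=\beta$. The columns of $C$ lie in $r^\perp$. Splitting $h\mathbf 1+r$ along $r$ and $r^\perp$ therefore gives

$$U=|c_0-hx|^2+|C-hgx^T|^2+\frac{h^2|x|^2}{p}+(k+1)h^2+\sigma^2(2hL+pL^2). \tag{2.3}$$

*Step 3: identification of the variables.* Substitute $hx=\sqrt p\,\zeta$ and $L=\ell/h$. Up to a constant,

$$|r|^{-n}\,dx\,dr=h^{-k}\ell^{\,k-n-1}\,d\zeta\,d\ell\,d\lambda .$$

The third term of (2.3) gives the standard Gaussian weight for $\zeta$. The fourth term goes into $w_m$. The last term, together with $\sigma^{-n-1}\ell^{\,k-n-1}d\ell$, gives $W_h$.

The first two terms make $c_0$ and $C$ Gaussian, with $c_0=z_0+hx$. Express the columns of $C$ in an orthonormal basis of $r^\perp$ that starts with $g/\beta$. The first row is then $u^T$, where $u=z+\beta hx=z+\gamma\zeta$, and the other $k-2$ rows are standard Gaussian. Hence, $C^TC=K+uu^T$ and $C^T\mathbf 1=C^Tg=\beta u$. Since $u-\beta c_0=z-\beta z_0$, we obtain $J_c=\mathcal J$. □

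We now remove the dependence on $m$. Let $B$ be the squared length of the first $n$ coordinates of a uniform unit vector in $\mathbb R^{k-1}$. Let $Y_k$ be chi-square with $k+2-n$ degrees of freedom. Take $\lambda$, $B$ and $Y_k$ independent, and define

$$\tau^2=(k+1)(kp-1),\qquad V_k=\tau^2B,\qquad \psi(s)=\mathbb E(\sqrt s\,G-1)^+,\qquad \eta_k=\mathbb E\,\psi(V_k/Y_k).$$

**Theorem 2.1** *For Gaussian observations and $n<k<m$, we have $\mathbb ER_k\le\eta_k$. For fixed $n$ and $k$, $\mathbb ER_k\to\eta_k$ as $m\to\infty$.*

*Proof* *Step 1: normalization.* For fixed $\beta\in\mathbb R$ and $\xi\in\mathbb R^n$,

$$\det\big(K+(z+\xi)(z-\beta z_0)^T\big)=\det K+(z-\beta z_0)^T\operatorname{adj}(K)\,(z+\xi). \tag{2.4}$$

The mean of (2.4) is $\delta:=\mathbb E\det(K+zz^T)$, whatever $\beta$ and $\xi$ are. We have $\delta>0$ because $k-1\ge n$. Hence, $\mathbb E[\mathcal J\mid p,\zeta]=\delta$. Since $D_k-R_k=1$, Lemma 2.2 shows that $\mu_m(dh)=\delta\,w_m(h)\,\mathbb E[W_h]\,dh$ is a probability measure, and

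$$\mathbb ER_k=\int_0^\infty\frac{\mathbb E[W_h\mathcal J^-]}{\delta\,\mathbb EW_h}\,\mu_m(dh). \tag{2.5}$$

*Step 2: comparison.* The expression (2.4) is affine in $\beta$ and in $\xi$ separately. So the mean of its negative part is convex in each. This mean is even in $\beta$, by the symmetry of $z_0$. It is also invariant under orthogonal transformations of $\xi$. It is therefore nondecreasing in $\beta\ge0$ and in $|\xi|$.

Both $\beta$ and $\gamma$ increase with $p$. Thus, $\mathbb E[\mathcal J^-\mid p,\zeta]$ is a nondecreasing function of $p$ and $|\zeta|$. By (2.2), $W_h$ is a bounded nonincreasing function of these two independent variables. A nondecreasing and a nonincreasing function of independent real variables have nonpositive covariance [15]. Hence,

$$\mathbb E[W_h\mathcal J^-]\le \mathbb EW_h\,\mathbb E\mathcal J^-,$$

and (2.5) gives $\mathbb ER_k\le\mathbb E\mathcal J^-/\delta$.

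As $h\to\infty$, $W_h$ increases to the constant $(k-n-1)!$. So the integrand of (2.5) tends to $\mathbb E\mathcal J^-/\delta$. The measure $\mu_m$ is proportional to $\mathbb P(|G|<h)^{m-k-1}\mu_{k+1}(dh)$, and $\mu_{k+1}$ has a positive density. Hence, the mass that $\mu_m$ gives to any bounded interval tends to zero. It follows that $\mathbb ER_k\to\mathbb E\mathcal J^-/\delta$.

*Step 3: the limit equals $\eta_k$.* Condition on $p$, and put

$$u=\frac{z+\gamma\zeta}{\sqrt{kp}},\qquad u'=\sqrt{kp}\,(z-\beta z_0).$$

The coordinate pairs of $(u,u')$ are independent and centered Gaussian. Their variances are $1$ and $kp(1+\beta^2)=1+\tau^2$, and their covariance is $1$. So $u'=u+\tau w$, where $w$ is standard Gaussian and independent of $u$. With $\Sigma=K+uu^T$, we get

$$\mathcal J=\det\Sigma\,\big(1+\tau w^T\Sigma^{-1}u\big).$$

Here $\Sigma=Z^TZ$, where $Z$ is a standard Gaussian $(k-1)\times n$ matrix with first row $u^T$. The orthonormal frame $Z\Sigma^{-1/2}$ is uniformly distributed and independent of $\Sigma$. Thus, $\theta=\Sigma^{-1/2}u$ is independent of $\Sigma$, and $|\theta|^2$ has the law of $B$. Averaging over $w$ gives

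$$\frac{\mathbb E\mathcal J^-}{\delta}=\mathbb E\Big[\frac{\det\Sigma}{\mathbb E\det\Sigma}\;\psi\big(\tau^2\,\theta^T\Sigma^{-1}\theta\big)\Big].$$

The standard Wishart density with $\nu$ degrees of freedom is proportional to $(\det\Sigma)^{(\nu-n-1)/2}e^{-\operatorname{tr}\Sigma/2}$. So the factor $\det\Sigma$ changes $\nu=k-1$ into $\nu=k+1$. For such a matrix and a fixed $\theta\neq0$, the ratio $|\theta|^2/(\theta^T\Sigma^{-1}\theta)$ is chi-square with $\nu-n+1$ degrees of freedom [16, Theorem 3.2.12]. The last expectation is therefore $\eta_k$. □

### 2.3 How Many Components Enter

To sum the numbers $\eta_k$, we need two moments of $V_k$.

**Lemma 2.3** *For every $k>n$, we have $\mathbb EV_k=n$ and $\operatorname{Var}V_k\le4n$.*

*Proof* The moments of the uniform law on the simplex give

$$\mathbb Ep=\frac2{k+1},\qquad \mathbb Ep^2=\frac{4(k+5)}{(k+1)(k+2)(k+3)}.$$

Hence, $\mathbb E\tau^2=k-1$ and

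$$\operatorname{Var}(\tau^2)=\frac{4k^2(k-1)}{(k+2)(k+3)}\le4(k-1).$$

So $\mathbb E\tau^4\le(k-1)(k+3)$. Also, $\mathbb EB=n/(k-1)$ and $\mathbb EB^2=n(n+2)/((k-1)(k+1))$. Therefore, $\mathbb EV_k=n$. Since $k+1\ge n+2$,

$$\mathbb EV_k^2\le n(n+2)\Big(1+\frac2{k+1}\Big)\le n^2+4n. \qquad\square$$

**Theorem 2.2** *Let $m>n\ge1$, and let the observations of (PC) be independent standard Gaussian vectors in $\mathbb R^{n+1}$. The following assertions hold for the path on $0<t<t^*$.*

- (i) *$\mathbb ER<n/2$ and $\mathbb EN<m$, while $N\ge m-n$ almost surely.*
- (ii) *For fixed $n$, the limit of $\mathbb ER$ as $m\to\infty$ exists and is at least $n/2-1.3\sqrt n$. Hence, the constant $1/2$ in (i) is best possible.*
- (iii) *Let $n+3\le k_0<m$. With probability at least $1-\dfrac{n(n+4)}{6(k_0-n-2)}$, no component enters before $|S(t)|$ has fallen to $k_0$.*

*Proof* We claim that

$$\frac n2-1.3\sqrt n\le\sum_{k>n}\eta_k<\frac n2. \tag{2.6}$$

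Given (2.6), assertion (i) follows from Theorem 2.1 and Lemma 2.1(iii). Assertion (ii) follows from Theorem 2.1 by dominated convergence. To prove (2.6), we first replace $V_k$ by its mean and then bound the error.

*The main term.* Let $\pi_j$ and $T_j$ be the density and the upper tail of the chi-square law with $j$ degrees of freedom. Integration by parts gives $2\pi_j=T_j-T_{j-2}$ for $j\ge3$. Hence,

$$\sum_{j\ge3}\pi_j=1-\tfrac12(T_1+T_2)\le1. \tag{2.7}$$

For $a\in\mathbb R$ and $0\le d\le\infty$, direct integration gives

$$\int_0^{d^2}\Big(\frac a{\sqrt s}-1\Big)^+ds=(a^+)^2-[(a-d)^+]^2. \tag{2.8}$$

Taking $a=\sqrt n\,G$ and $d=\infty$, we get $\int_0^\infty\psi(n/s)\,ds=n/2$. By (2.7),

$$\sum_{k>n}\mathbb E\psi(n/Y_k)=\frac n2-\Gamma,\qquad \Gamma=\frac12\int_0^\infty\psi(n/s)\big(T_1(s)+T_2(s)\big)\,ds .$$

We have $T_1(s)\le T_2(s)=e^{-s/2}$ and

$$\sqrt n\,\psi(1/s)\le\psi(n/s)\le\sqrt{n/(2\pi s)}.$$

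The upper bounds give $\Gamma\le\sqrt n$. For a lower bound, let $G'$ be an independent copy of $G$. By (2.8) and polar coordinates,

$$\int_0^\infty\psi(1/s)T_1(s)\,ds=\frac12-\mathbb E\big[((G-|G'|)^+)^2\big]=\frac12-\frac2\pi\int_0^{\pi/4}(\cos\alpha-\sin\alpha)^2d\alpha=\frac1\pi .$$

Thus,

$$\sqrt n/\pi\le\Gamma\le\sqrt n. \tag{2.9}$$

*The error.* Put $\Delta_k(\omega)=\mathbb E(\omega-V_k)^+$ for $0\le\omega\le n$, and $\Delta_k(\omega)=\mathbb E(V_k-\omega)^+$ for $\omega\ge n$. By Lemma 2.3, the two definitions agree at $n$, and

$$\Delta_k(n)=\tfrac12\mathbb E|V_k-n|\le\sqrt n.$$

On $[0,n]$, the function $\Delta_k$ is convex and vanishes at $0$. On $[n,\infty)$, it is nonincreasing. For $\omega>n$, we also have $(V_k-\omega)^+\le(V_k-n)^2/(4(\omega-n))$. Hence, for all $k$,

$$\Delta_k(\omega)\le\bar\Delta(\omega):=\begin{cases}\omega/\sqrt n,&\omega\le n,\\ \sqrt n,&n<\omega\le2n,\\ n/(\omega-n),&\omega>2n.\end{cases}$$

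This majorant satisfies

$$\int_0^\infty\frac{\bar\Delta(\omega)}{\omega}\,d\omega=\sqrt n+\sqrt n\ln2+\ln2\le(1+2\ln2)\sqrt n.$$

The derivative $\psi'(s)=\phi(s^{-1/2})/(2\sqrt s)$ increases from $0$ to $\phi(1)/2$ on $(0,1]$ and then decreases to $0$. So $(\psi'')^+$ and $(\psi'')^-$ both have integral $\phi(1)/2$. Since $\psi''$ is bounded and $\mathbb EV_k=n$, Taylor's formula with integral remainder gives

$$\mathbb E\psi(V_k/s)-\psi(n/s)=\int_0^\infty s^{-2}\psi''(\omega/s)\,\Delta_k(\omega)\,d\omega .$$

Integrate this against $\pi_{k+2-n}(s)$, sum over $k$, and use (2.7). For either sign,

$$\begin{aligned}\pm\sum_{k>n}\big(\eta_k-\mathbb E\psi(n/Y_k)\big)&\le\int_0^\infty\bar\Delta(\omega)\int_0^\infty s^{-2}(\psi'')^\pm(\omega/s)\,ds\,d\omega\\&=\frac{\phi(1)}2\int_0^\infty\frac{\bar\Delta(\omega)}\omega\,d\omega\;\le\;0.29\sqrt n,\end{aligned}$$

because $\phi(1)/2<0.121$ and $1+2\ln2<2.39$. As $0.29<1/\pi$, this estimate and (2.9) prove (2.6).

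*Proof of (iii).* The inequality $(a-1)^+\le\frac{27}{256}(a^+)^4$ gives $\psi(s)\le\frac{81}{512}s^2\le s^2/6$. For $k\ge n+3$, we have $\mathbb EY_k^{-2}=1/((k-n)(k-n-2))$. By Theorem 2.1 and Lemma 2.3,

$$\sum_{k\ge k_0}\mathbb ER_k\le\frac{n(n+4)}6\sum_{j\ge k_0-n}\frac1{j(j-2)}\le\frac{n(n+4)}{6(k_0-n-2)}.$$

Markov's inequality completes the proof. □

**Remark 2.1** Theorem 2.2 also covers the regression model $b_i=-a_i^Tx^0+\varepsilon_i$. Here the $a_i$ are independent centered Gaussian vectors with a common nonsingular covariance. The errors are independent of them and of each other, and are centered Gaussian with a common positive variance. An affine change of $x$ and a rescaling of $t$ reduce this model to the standard one.

**Remark 2.2** The bound does not depend on how the penalty parameters are updated. For any levels $0<t_1<t_2<\dots<t^*$, even if they depend on the data,

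$$\sum_j|S(t_{j+1})\setminus S(t_j)|\le R.$$

Also, following the path exactly from the least squares fit solves the Gaussian problem with fewer than $m$ pivots on average. Each pivot changes the normal matrix by a matrix of rank one.

## 3 Worst-Case Examples

Without the Gaussian assumption, the violated sets can be far from nested. The construction below adds one variable at a time, so that the new path runs back and forth along the old one. This general scheme is familiar from [7–9]. Here it has to be carried out with all components at the same weight and with $t$ as the only parameter.

**Theorem 3.1** *Let $n\ge0$, $q\ge1$ and $m=q(n+1)$.*

- (i) *Every problem (P1) with $m$ components has at most $(em/(n+1))^{n+1}$ violated sets. Every problem (PC) with $m$ observations has $N\le(2em/(n+1))^{n+1}$.*
- (ii) *Some problem (P1) with $m$ components and $t^*=0$ has at least $q^{n+1}$ nonempty violated sets.*
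- (iii) *Some problem (PC) with $m$ observations has $N\ge q^{n+1}$.*

*Proof*

(i) Increasing $t$ slightly at a fixed $x$ does not change $\{i:f_i(x)>t\}$. So every violated set belongs to an open cell of the arrangement of the hyperplanes $f_i(x)=t$ in $\mathbb R^{n+1}$. The number of such cells is at most

$$\sum_{j\le n+1}\binom{|I|}j\le\Big(\frac{e|I|}{n+1}\Big)^{n+1}.$$

(ii) We use induction on $n$. For $n=0$, take the constants $0,-1,\dots,-(q-1)$.

Let $n\ge1$. Suppose that $qn$ components $f_i(x)$ in $n-1$ variables have optimal value $0$. Suppose also that they have different violated sets at $q^n$ levels $-u_l$, where $0<u_l<\Lambda$. For this old problem, put $\Psi(u)=v(-u)$. By Proposition 2.1, $\Psi$ vanishes for $u\le0$ and is strictly increasing for $u\ge0$. Its derivative is Lipschitz with constant $qn$.

Take a new variable $x_n$ and the components

$$f_i(x)+x_n\quad(1\le i\le qn),\qquad (1-\alpha_j)x_n-\alpha_js_j\quad(1\le j\le q).$$

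Here $\alpha_1=1.1$, $\alpha_j=0.6$ for even $j$, and $\alpha_j=1.2$ for odd $j\ge3$. The numbers $0=s_1<s_2<\dots<s_{q+1}$ are chosen below.

At the level $t=-s$, put $u=s+x_n$. Minimizing the new function $\Phi$ over $x$ leaves

$$\Theta_s(u)=\Psi(u)+\frac12\sum_{j=1}^q\Big[\big(\alpha_j(s-s_j)+(1-\alpha_j)u\big)^+\Big]^2 .$$

We have $\Theta_0(0)=0$. For $s>0$, the function $\Theta_s$ is positive: $\Psi$ is positive for $u>0$, and the term $j=1$ is positive for $u\le0$. So the new optimal value is $0$.

The derivative $\Theta_s'$ is Lipschitz with constant $m$, and

$$\Theta_s'(0)=\sum_{j=1}^q\alpha_j(1-\alpha_j)(s-s_j)^+ .$$

As a function of $s\in[s_j,s_{j+1}]$, this has slope $-0.11$ for odd $j$ and $0.13$ for even $j$. We can therefore choose $s_2,\dots,s_{q+1}$ in turn so that $\Theta'_{s_{j+1}}(0)=(-1)^jm\Lambda$. Then every minimizer of $\Theta_{s_j}$ has $u\ge\Lambda$ if $j$ is even, and $u\le0$ if $j$ is odd.

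Let $u$ minimize $\Theta_s$. The first $qn$ coordinates of the new vector $y(-s)$ form the old vector $y$ at the level $-u$. Half of their squared norm is $\Psi(u)$, and it is continuous in $s$. It equals $0$ at $s_j$ for odd $j$ and is at least $\Psi(\Lambda)$ at $s_j$ for even $j$. Hence, for every $l$ and every $j\le q$, there is $s_{jl}\in(s_j,s_{j+1})$ at which $u=u_l$.

We claim that these $q^{n+1}$ levels have different violated sets. For different $l$, the first $qn$ components already distinguish them. Suppose that $s_{jl}$ and $s_{j'l}$, with $j<j'$, give the same set. By Proposition 2.1(ii), $y$ is affine between them. Its first $qn$ coordinates agree at the two ends, so they are constant. This contradicts their value at $s_{j+1}$.

(iii) In the problem from (ii), choose levels $t_l$ with $q^{n+1}$ different nonempty violated sets, and corresponding minimizers $x^l$. Choose $c$ so large that $t_l+c>0$ and $f_i(x^l)+c>0$ for all $i$ and $l$. Use the affine functions $f_i+c$ as the observations of (PC). At the level $t_l+c$, no component $-(f_i+c)$ is violated at $x^l$. So $x^l$ still satisfies the optimality condition and has the same violated set. This set is nonempty, so $t_l+c$ lies below the optimal value. □

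**Remark 3.1** The number of departures is at most $m+R$, so $R\ge(N-m-1)/2$. For fixed $n\ge1$, these examples therefore have order $m^{n+1}$ entries. The exponent is the full dimension $d=n+1$ of the linear program, whereas it is $\lfloor d/2\rfloor$ for the shadow vertex path [9]. Taking $q=3$ gives at least $3^{m/3}$ pieces.

## 4 Conclusion

We studied how far the violated sets of the objective penalty function are from being nested, for unconstrained minimax problems with affine components. For Gaussian Chebyshev problems, fewer than $n/2$ entries occur on average between the least squares fit and the minimax fit, for any number of observations, and the constant is sharp. This gives a precise form to the observation in [1]. For arbitrary data and fixed $n\ge1$, the number of entries can have order $m^{n+1}$. The proof of the average-case bound uses the Gaussian law in an essential way, and we do not know which other distributions allow a bound independent of $m$.
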